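# On the critical size of neighbourhoods in the local large deviation principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local large deviation principle gives the logarithmic asymptotics of the probability that a random vector $\zeta_T\in\mathbb R^d$ falls in the $\varepsilon_T$-neighbourhood of a point $\alpha$, provided that $\varepsilon_T\to0$ "slowly enough". We determine how slowly. Suppose that the scaled logarithms of the truncated exponential moments approach a convex function $A$ with error $\theta_T$, where $\theta_T\to0$ subexponentially. Suppose also that $A$ is analytic and has a non-degenerate Hessian at the point conjugate to $\alpha$. In the metric given by that Hessian, the principle holds for radii exceeding $T^{-1/2}\rho_d(T\theta_T)$ by any fixed factor, where $\rho_d$ depends on the dimension only. The bound is sharp, including the constant. If the rate function is positive at $\alpha$, then every family with error $\theta_T^2$ (in particular, a family of sample means) can be modified, within error $\theta_T$, so as to avoid a neighbourhood of asymptotically this radius altogether. We find $\rho_1$ exactly, and the asymptotics of $\rho_d$ at zero and at infinity for all $d$.

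*Key words and phrases:* local large deviation principle, Gärtner–Ellis theorem, Tauberian remainder, theta function, Bessel quadrature.

*AMS 2020 Subject Classification:* Primary 60F10; secondary 40E05, 42B10.

## 1. Introduction and the main results

Let $\{\zeta_T\}$ be a family of random vectors in $\mathbb R^d$, indexed by a discrete or continuous parameter $T$. Write $(\alpha)_\varepsilon$ for the open ball with centre $\alpha$ and radius $\varepsilon$, and put $B_M:=\{x:|x|\le M\}$. The *local large deviation principle* (LLDP) with rate function $D$, due to Borovkov and Mogulskii [2], asserts that
$$\lim_{T\to\infty}\frac1T\ln\mathbf P(\zeta_T\in(\alpha)_{\varepsilon_T})=-D(\alpha),\qquad\alpha\in\mathbb R^d,\tag{1}$$
whenever $\varepsilon_T\to0$ slowly enough.

K. Borovkov [3] related this property to the *weak sense fundamental function* (WSFF)
$$A(\mu):=\lim_{T\to\infty}\frac1T\ln E_{T,M_T}(\mu),\qquad E_{T,M}(\mu):=\mathbf E\big(e^{T\langle\mu,\zeta_T\rangle};\ \zeta_T\in B_M\big),\tag{2}$$
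where $M_T\to\infty$ slowly enough. Together with a converse statement, he obtained the following local form of the Gärtner–Ellis theorem [5, 9].

**Theorem 1** ([3, Theorem 3(ii)]). *If the WSFF exists and is essentially smooth, then the LLDP holds with $D(\alpha)=\mathcal L_A(\alpha):=\sup_\mu(\langle\mu,\alpha\rangle-A(\mu))$.*

In [3], and in the conditional version of the result in [1], the function $\varepsilon_T$ comes from a diagonal argument, and no rate is stated. Explicit and much smaller neighbourhoods can be handled when the moment generating functions are controlled at *complex* arguments; see [4, 7, 13]. Condition (2), however, concerns real $\mu$ only. Our aim is to find the smallest neighbourhoods for which (2), with a given rate of convergence, still implies (1).

The following assumption is in force throughout.

**[A]** *The function $A:\mathbb R^d\to(-\infty,\infty]$ is convex and is real analytic near a point $\mu_0$, and the Hessian $\Sigma:=A''(\mu_0)$ is positive definite.*

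We put
$$\alpha:=\nabla A(\mu_0),\qquad D(\alpha):=\mathcal L_A(\alpha)=\langle\mu_0,\alpha\rangle-A(\mu_0),\qquad(\alpha)^\Sigma_\varepsilon:=\{x:|\Sigma^{-1/2}(x-\alpha)|<\varepsilon\}.$$
We also fix a set $U\subset\operatorname{dom}A$ containing $\mu_0$ in its interior, and levels $M_T\to\infty$. The choice $M_T\equiv\infty$, which is the classical Gärtner–Ellis setting, is allowed.

**Definition 1.** A family $\{\zeta_T\}$ has *accuracy* $\theta_T$ if, for all large $T$,
$$\sup_{\mu\in U}\Big|\frac1T\ln E_{T,M_T}(\mu)-A(\mu)\Big|\le\theta_T.\tag{3}$$

Pointwise convergence of finite convex functions is locally uniform. Hence (2) implies (3) with some $\theta_T\to0$ whenever $U$ is a compact subset of $\operatorname{int}(\operatorname{dom}A)$. We consider all positive rates such that
$$\theta_T\to0,\qquad\ln\theta_T=o(T).\tag{4}$$

Let $\varphi$ denote the standard normal density on $\mathbb R^d$.

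**Definition 2.** For $c>0$, let $\mathcal M_c$ be the class of non-negative Borel measures $\nu$ on $\mathbb R^d$ with $e^{-c}\le\nu*\varphi\le e^c$ everywhere. Set
$$\rho_d(c):=\sup\{r:\ \nu((0)_r)=0\text{ for some }\nu\in\mathcal M_c\},\qquad\varepsilon_T^*:=T^{-1/2}\rho_d(T\theta_T).$$

Our first result says that Theorem 1 can be sharpened down to the radius $\varepsilon_T^*$, and no further.

**Theorem 2.** *Let* [A] *and* (4) *hold.*

(i) *Suppose that $\{\zeta_T\}$ has accuracy $\theta_T$. If $\varepsilon_T\to0$ and $\liminf\varepsilon_T/\varepsilon_T^*>1$, then*
$$\lim_{T\to\infty}\frac1T\ln\mathbf P\big(\zeta_T\in(\alpha)^\Sigma_{\varepsilon_T}\big)=-D(\alpha).\tag{5}$$

(ii) *Suppose that $D(\alpha)>0$ and that $\{\zeta_T\}$ has accuracy $\theta_T^2$. Then there are a family $\{\widetilde\zeta_T\}$ of accuracy $\theta_T$, with the same $A$, $U$ and $M_T$, and a function $\varepsilon_T\sim\varepsilon_T^*$ such that*
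$$\mathbf P\big(\widetilde\zeta_T\in(\alpha)^\Sigma_{\varepsilon_T}\big)=0\quad\text{for all large }T.$$
*Outside a neighbourhood of $\alpha$ of radius $o(1)$, the law of $\widetilde\zeta_T$ is that of $\zeta_T$ multiplied by a constant $1+o(1)$.*

Part (i) needs (3) only on an arbitrarily small neighbourhood of $\mu_0$. Part (ii) preserves (3) on all of $U$, which may be the whole space.

The second result evaluates $\rho_d$. Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$, so that $j_1=\pi/2$, $j_2=2.404\ldots$ and $j_3=\pi$.

**Theorem 3.** (i) *The function $\rho_d$ is positive, finite, non-decreasing and continuous on $(0,\infty)$, and*
$$\rho_d(c)\sim2\sqrt c\quad(c\to\infty),\qquad\rho_d(c)\sim j_d\sqrt{\frac2{\ln(1/c)}}\quad(c\to0).\tag{6}$$

(ii) *The function $\rho_1$ is the inverse of*
$$h(r):=\sum_{n\ge1}\ln\coth\frac{(2n-1)\pi^2}{4r^2},\qquad r>0.$$
*For $d=1$ and $c=h(r)$, the supremum in Definition 2 is attained by a measure with equal atoms at the odd multiples of $r$.*

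Thus, under (4),
$$\varepsilon_T^*\sim\begin{cases}2\sqrt{\theta_T},&T\theta_T\to\infty,\\[2pt]\rho_d(c)\,T^{-1/2},&T\theta_T\to c\in(0,\infty),\\[2pt]j_d\sqrt{\dfrac2{T\,|\ln(T\theta_T)|}},&T\theta_T\to0.\end{cases}$$
For instance, $\rho_1(1)\approx2.32$. For $d\ge2$ we have no closed formula for $\rho_d(c)$ at a fixed $c$.

**Example 1.** Let $\zeta_T$ be the mean of $T$ independent identically distributed vectors whose law is not concentrated on a hyperplane. Let their cumulant generating function $A$ be finite near some $\mu_0\ne0$. Then [A] holds, $D(\alpha)>0$, and the error in (3) is zero for $M_T\equiv\infty$ and $U=\operatorname{dom}A$. Hence Theorem 2(ii) applies for every rate satisfying (4).

In particular, fix $k>0$ and $\alpha\ne0$. There are random variables $\widetilde\zeta_T$ with
$$\big|\ln\mathbf Ee^{T\mu\widetilde\zeta_T}-T\mu^2/2\big|\le T^{-k}\quad\text{for all }\mu\in\mathbb R$$
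that never come within distance $(\pi+o(1))(2kT\ln T)^{-1/2}$ of $\alpha$. The constant $\pi$ cannot be increased. For the normal sample means themselves, (1) holds for every $\varepsilon_T\to0$ with $\ln\varepsilon_T=o(T)$.

**Remark 1.** For $d=1$, the critical Euclidean radius is $\sqrt{A''(\mu_0)}\,\varepsilon_T^*$. For $d\ge2$, Theorem 2 places it between $\sqrt{\lambda_{\min}}\,\varepsilon_T^*$ and $\sqrt{\lambda_{\max}}\,\varepsilon_T^*$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\Sigma$.

**Remark 2.** If the error in (3) is exponentially small, then (5) holds whenever $\varepsilon_T\to0$ and $T\varepsilon_T\to\infty$. To see this, apply Theorem 2(i) with $\theta_T=T^{-1}e^{-1/\varepsilon_T}$. Means of lattice variables have zero error and gaps of order $1/T$ in their supports. So the second condition in (4) cannot be dropped from Theorem 2(i).

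**Remark 3.** Losses of square root and of logarithmic order are familiar in real Tauberian remainder theory; see [12] and [11, Ch. VII], respectively. When $T\theta_T\to\infty$, our proof of Theorem 2(i) is just the usual exponential Chebyshev argument.

For $T\theta_T\to0$ we borrow two tools from Logan's extremal problem for band-limited functions, as presented in [10]. One is a variant of the test function behind Yudin's bound for the covering radius of a lattice. The other is the quadrature formula with Bessel zeros as nodes.

Nearly constant Gaussian mixtures have been studied for other purposes. Polyanskiy and Wu [14] construct them by Gauss–Hermite quadrature, and obtain lower bounds for related approximation problems from the three lines and three circles theorems. In [8], flatness is used to bound the atoms of the mixing measure from above. Faulhuber and Steinerberger [6] prove an extremal property of equispaced Gaussians among periodic configurations of a given, sufficiently large, density. These results do not determine the largest hole in the support. In Theorem 3(ii), neither the density nor the weights are prescribed.

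## 2. Proofs of Theorems 2 and 3

We first establish the elementary properties of $\rho_d$. Then we prove two propositions on normalised measures, from which we deduce the theorems.

Lebesgue measure is denoted by $\ell$, the total mass of a measure $Q$ by $\|Q\|$, and the measure with density $f$ with respect to $\nu$ by $f\nu$. We put $\widehat f(t):=\int e^{-i\langle t,y\rangle}f(y)\,dy$. Constants $C$ do not depend on $T$. Note that
$$\int e^{\langle s,y\rangle-|s|^2/2}\,(\varphi\nu)(dy)=\nu*\varphi(s).\tag{7}$$

### Properties of $\rho_d$

**Lemma 1.** *Let $c,r>0$.*

(i) *Suppose that measures $Q_n$ satisfy $Q_n((0)_r)\to0$ and*
$$\limsup_{n\to\infty}\Big|\ln\int e^{\langle s,y\rangle-|s|^2/2}Q_n(dy)\Big|\le c\quad\text{for every }s\in\mathbb R^d.$$
*Then $r\le\rho_d(c)$.*

(ii) *If $r<\rho_d(c)$, then for some $c'<c$ there is a $\nu'\in\mathcal M_{c'}$ that vanishes on $(0)_r$ and equals $\ell$ outside a ball.*

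(iii) *The function $\rho_d$ is positive, finite, non-decreasing and continuous.*

*Proof.* (i) The bounds on the Laplace transforms give bounded masses, tightness, and uniform integrability of each function $e^{\langle s,y\rangle}$. So a subsequence converges weakly, together with its Laplace transforms. By (7), the limit is $\varphi\nu$ with $\nu\in\mathcal M_c$. It vanishes on the open set $(0)_r$.

(ii) Choose $\lambda\in(0,1)$ and $\nu\in\mathcal M_c$ vanishing on $(0)_{r/\lambda}$. Let $\nu_\lambda$ be $\lambda^d$ times the image of $\nu$ under $y\mapsto\lambda y$, and let $\varphi_t$ be the centred normal density with covariance $tI$. For $t>\lambda^2$, the function
$$\nu_\lambda*\varphi_t(s)=\nu*\varphi_{t/\lambda^2}(s/\lambda)$$
is a Gaussian average of $\nu*\varphi$. The function $\nu*\varphi$ is not constant, since otherwise (7) would make $\nu$ a multiple of $\ell$. Hence
$$e^{-c}<\nu_\lambda*\varphi_t<e^c\quad\text{everywhere, for }t>\lambda^2.$$

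For small $\kappa>0$, put
$$\chi(y):=e^{-\kappa|y|^2/2},\qquad\nu_1:=\chi\nu_\lambda+(1-\chi)\mathbf 1(|y|\ge r)\,\ell.$$
This measure vanishes on $(0)_r$. Completing the square gives
$$\nu_1*\varphi(s)=1+m(s)\Big[\nu_\lambda*\varphi_{1/(1+\kappa)}\Big(\frac s{1+\kappa}\Big)-1\Big]-m_1(s),$$
where
$$0<m:=\chi*\varphi\le(1+\kappa)^{-d/2}\le1-\kappa/4,\qquad0\le m_1\le\tfrac12\kappa r^2\,\mathbf 1_{B_r}*\varphi.$$

Choose $H$, independent of $\kappa$, so that $m_1(s)\le\kappa(1-e^{-c})/8$ for $|s|\ge H$. For these $s$,
$$e^{-c}+\kappa(1-e^{-c})/8\le\nu_1*\varphi(s)\le e^c-\kappa(e^c-1)/4.$$
On $B_H$, dominated convergence shows that $\nu_1*\varphi\to\nu_\lambda*\varphi$ uniformly as $\kappa\to0$. So $\sup|\ln\nu_1*\varphi|<c$ for small $\kappa$.

Finally, $\nu_1-\ell$ has finite total variation. Replacing $\nu_1$ by $\ell$ outside a large ball therefore changes $\nu_1*\varphi$ by an arbitrarily small amount in the uniform norm. This gives $\nu'$.

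(iii) Monotonicity is obvious. For positivity, remove a small ball from $\ell$. If $\rho_d(c)$ were infinite, the argument in (i) would produce a $\nu\in\mathcal M_c$ vanishing on every ball, which is impossible. Right continuity follows from (i), and left continuity from (ii). $\square$

### The normalised setting

Let $A_*$ be a convex function that is analytic near $0$, with $A_*(\lambda)=|\lambda|^2/2+O(|\lambda|^3)$. Let $V\subset\operatorname{dom}A_*$ contain a neighbourhood of $0$. From now on $T\to\infty$ along a sequence, and dependence on $T$ is suppressed. For a measure $Q$, put
$$K(s):=TA_*(s/\sqrt T),\qquad Q^s(dy):=e^{\langle s,y\rangle-K(s)}Q(dy),\qquad\Delta(Q):=\sup_{s\in\sqrt TV}\big|\ln\|Q^s\|\big|.$$

The function $K$ extends holomorphically to a complex ball of radius proportional to $\sqrt T$, and $K''(z)=I+O(|z|/\sqrt T)$ there. Extend $\langle\cdot,\cdot\rangle$ bilinearly. Uniformly over complex $z,v$ in any ball of radius $o(\sqrt T)$ about $0$,
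$$K(z+v)=K(z)+\langle\nabla K(z),v\rangle+\tfrac12\langle v,v\rangle+o(|v|^2),\qquad\nabla K(z)=z+o(|z|).\tag{8}$$
By the inverse function theorem, for real $y=o(\sqrt T)$ the equation $\nabla K(s)=y$ has a real solution $s(y)=y+o(|y|)$. For real $s,t=o(\sqrt T)$, relation (8) gives
$$g_s(t):=e^{K(s+it)-K(s)}=\exp\big\{i\langle\nabla K(s),t\rangle-|t|^2/2+o(|t|^2)\big\}.\tag{9}$$

Let $c=c_T>0$ satisfy $c+|\ln c|=o(T)$. We consider three cases and define a radius $r^*$ in each:

- **(a)** $c\to\infty$, and $r^*:=2\sqrt c$;
- **(b)** $c\to c_0\in(0,\infty)$, and $r^*:=\rho_d(c_0)$;
- **(c)** $c=e^{-L}\to0$, and $r^*:=2j_d/\sqrt{2L}$.

In case (c) we need to pass from real to complex arguments.

**Lemma 2.** *Let $L\to\infty$, $L=o(T)$ and $\Delta(Q)\le e^{-L}$. Uniformly over real $s=o(\sqrt T)$ and $|t|\le\sqrt{2L}$,*
$$\Big|\int e^{i\langle t,y\rangle}Q^s(dy)-g_s(t)\Big|\le\exp\Big\{-\tfrac12\big(\sqrt{2L}-|t|\big)^2+o(L)\Big\}.$$

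*Proof.* Put $R:=\sqrt{2L}$, write $t=|t|\xi$ with $|\xi|=1$, and choose $H$ with $R=o(H)$ and $H=o(\sqrt T)$. The function
$$G(z):=e^{-K(s+z\xi)}\int e^{\langle s+z\xi,y\rangle}Q(dy)-1$$
is holomorphic near the rectangle $\{z=x+iv:\ |x|\le H,\ 0\le v\le R\}$. On the bottom side, $|G|\le2e^{-L}$. On the whole rectangle, (9) gives
$$|G(x+iv)|\le1+2/|g_{s+x\xi}(v\xi)|\le e^{L+o(L)}.$$

The harmonic function
$$u(x+iv):=-L+Rv+2L(x^2-v^2+R^2)/H^2$$
is at least $-L$ on the bottom side and at least $L$ on the other three sides. By the maximum principle, $\ln|G|\le u+o(L)$ on the rectangle. Thus
$$\ln|G(i|t|)|\le-L+R|t|+o(L).$$
The difference to be estimated equals $g_s(t)G(i|t|)$, so the claim follows from (9). $\square$

### Lower bound for the mass of a ball

**Proposition 1.** *In each of the cases* (a)–(c), *if $\Delta(Q)\le c$ and $\eta>0$ is fixed, then $Q((0)_{(1+\eta)r^*})\ge e^{-o(T)}$.*

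*Proof.* Put $r:=(1+\eta)r^*$.

*Case* (a). Take $\gamma>0$ with $(1-2\gamma)(1+\eta)^2>1$. Choose unit vectors $\xi_1,\dots,\xi_N$ such that $\max_k\langle\xi_k,y\rangle\ge(1-\gamma)|y|$ for all $y$. By Chebyshev's inequality and (8),
$$Q(|y|\ge r)\le\sum_{k\le N}e^{-(1-\gamma)r^2+K(r\xi_k)+c}\le Ne^{c-(1/2-\gamma+o(1))r^2}=o(e^{-c}).$$
Since $\|Q\|\ge e^{-c}$, we obtain $Q((0)_r)\ge e^{-c}/2$ for large $T$.

*Case* (b). We have $K(s)\to|s|^2/2$ for each $s$, and $r>\rho_d(c_0)$. Lemma 1(i), applied to subsequences, gives $\liminf Q((0)_r)>0$.

*Case* (c). Take $\gamma\in(0,1)$ with $r_0:=2j_d(1+\eta)(1-\gamma)>2j_d$. Put $R:=(1-\gamma)\sqrt{2L}$, so that $r=r_0/R$. The first Dirichlet eigenvalue of the Laplacian in the ball $(0)_{1/2}$ is $4j_d^2$. Hence there is a real $\psi\in C_c^\infty((0)_{1/2})$ with $\int|\nabla\psi|^2<r_0^2\int\psi^2$. Set
$$f(y):=(r_0^2-|y|^2)\,|\widehat\psi(y)|^2.$$
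This is a Schwartz function, it is non-positive outside $(0)_{r_0}$, and $\widehat f$ is supported in $B_1$. By Plancherel's identity, $\widehat f(0)=\int f>0$.

Fourier inversion gives
$$R^d\int f(Ry)\,Q(dy)=(2\pi)^{-d}\int_{B_R}\widehat f(t/R)\int e^{i\langle t,y\rangle}Q(dy)\,dt.$$
By Lemma 2, replacing the inner integral by $g_0(t)$ changes the right-hand side by at most $CR^de^{-\gamma^2L+o(L)}=o(1)$. By (9) and dominated convergence, the right-hand side therefore tends to $(2\pi)^{-d/2}\widehat f(0)>0$. Since $f(Ry)\le C\,\mathbf 1(|y|<r)$, we conclude that $\liminf R^dQ((0)_r)>0$. $\square$

### Construction of a hole

**Proposition 2.** *In each of the cases* (a)–(c), *let $\Delta(Q)\le c^2/T$ and fix $\eta\in(0,1)$. Then there are $w=o(\sqrt T)$ and, for large $T$, non-negative measures $\widetilde Q$ such that*
$$\widetilde Q=Q\ \text{ outside }B_w,\qquad\widetilde Q((0)_{(1-\eta)r^*})=0,\qquad\limsup\Delta(\widetilde Q)/c<1.$$

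*Proof.* Put $b:=c^2/T=o(c)$ and $r:=(1-\eta)r^*$. In each case $w$ will satisfy
$$c+|\ln c|=o(w^2),\qquad w=o(\sqrt T).\tag{10}$$
The bound on $\Delta(\widetilde Q)$ then follows from
$$\limsup\ c^{-1}\sup_{|s|\le4w}\big|\ln\|\widetilde Q^s\|\big|<1.\tag{11}$$

Indeed, let $s\in\sqrt TV$ and $|s|>4w$. By convexity and (8),
$$K(s)\ge\frac{|s|}{4w}K\Big(\frac{4ws}{|s|}\Big)=(2+o(1))\,w|s|.$$
So $\langle s,y\rangle-K(s)\le-3w^2$ on $B_w$. Moreover, $\|Q\|\le e^c$ and $\|Q^s\|\ge e^{-c}$, while $\|\widetilde Q\|\le e^c$ by (11). Hence, uniformly over these $s$,
$$\big|\,\|\widetilde Q^s\|/\|Q^s\|-1\big|\le e^{2c-3w^2}=o(\min\{1,c\}),$$
and $\ln\|\widetilde Q^s\|=o(c)$. It remains to construct $\widetilde Q$ and verify (11).

*Case* (a). Take any $w$ satisfying (10), and set
$$\widetilde Q:=\big[e^{(1-\eta)c}\,\mathbf 1(r\le|y|\le w)+\mathbf 1(|y|>w)\big]Q.$$
Clearly $\ln\|\widetilde Q^s\|\le(1-\eta)c+b$.

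For the lower bound, choose $v>0$ with $b+1=o(v^2)$ and $v^2=o(c)$. Let $\lambda$ be one of the $2d$ vectors of length $v/\sqrt d$ along the coordinate axes. For $|s|\le4w$, Chebyshev's inequality and (8) give
$$Q^s\big(\langle\lambda,y-\nabla K(s)\rangle\ge|\lambda|^2\big)\le\|Q^{s+\lambda}\|\,e^{-|\lambda|^2/2+o(|\lambda|^2)}\le e^{b-v^2/(3d)}.$$
Summing over $\lambda$ and using $\|Q^s\|\ge e^{-b}$, we obtain
$$Q^s\big((\nabla K(s))_v\big)\ge e^{-b}/2,\qquad|s|\le4w.\tag{12}$$
If $|\nabla K(s)|\ge r+v$, this already gives $\ln\|\widetilde Q^s\|\ge-o(c)$.

Otherwise, let $y'$ be a point of the sphere $|y|=r+v$ nearest to $\nabla K(s)$, and put $s':=s(y')$. Then $|s-s'|\le r+o(\sqrt c)$. The ball $(y')_v$ lies in $\{r\le|y|\le w\}$, and on it
$$\ln\frac{dQ^s}{dQ^{s'}}(y)=\langle s-s',y-y'\rangle-\big(\tfrac12+o(1)\big)|s-s'|^2\ge-\frac{r^2}2-o(c).$$
Applying (12) at $s'$, we get
$$\ln\|\widetilde Q^s\|\ge(1-\eta)c-2(1-\eta)^2c-o(c)\ge-(1-\eta)c-o(c).$$
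This proves (11).

*Case* (b). Here $b\to0$, so the Laplace transform of $Q$ converges to $e^{|s|^2/2}$, and $Q\to\varphi\ell$ weakly. Take $c'<c_0$ and $\nu'$ from Lemma 1(ii), with $\nu'=\ell$ outside $B_H$ and $H>r$. Let $\widetilde Q$ equal $\varphi\nu'$ on $B_H$ and $Q$ elsewhere. Then
$$\|\widetilde Q^s\|=\|Q^s\|+e^{-K(s)}\int_{B_H}e^{\langle s,y\rangle}(\varphi\nu'-Q)(dy)\ \longrightarrow\ 1+(\nu'-\ell)*\varphi(s)=\nu'*\varphi(s)$$
uniformly on compact sets. The convergence is therefore uniform on $B_{4w}$ if $w\to\infty$ slowly enough. For such $w$, both (10) and (11) hold.

*Case* (c). Near the origin, we will replace $Q$ by a smooth density, and then move that density onto concentric spheres by a quadrature formula. Put
$$\tau:=(1+\eta)\sqrt{2L},\qquad R:=(1+\eta/2)\sqrt{2L},\qquad w:=W^2\sqrt L,\qquad H:=W^3\sqrt L,$$
where $W\to\infty$ so slowly that $W\le L$ and $H=o(\sqrt T)$. Then (10) holds. We write $X\approx Y$ if $|X-Y|\le e^{-(1+\eta)L+o(L)}$ uniformly in the variables involved. This relation is preserved under multiplication by fixed powers of $R$, $w$ and $H$.

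*Step 1: the quadrature measure.* We use the following formula of Frappier–Olivier and Grozev–Rahman, in the form given in [10, Lemma 2.1]. Let $q_1=j_d<q_2<\cdots$ be the positive zeros of $J_{d/2-1}$. There are weights $\gamma_m=\gamma_m(d,\tau)>0$ such that
$$\int_0^\infty F(x)x^{d-1}dx=\sum_{m\ge1}\gamma_mF(2q_m/\tau)$$
for every even entire function $F$ of exponential type at most $\tau$ with $\int_0^\infty|F(x)|x^{d-1}dx<\infty$.

If $f$ is continuous and integrable on $\mathbb R^d$ and $\widehat f$ is supported in $B_\tau$, then the spherical mean of $f$ is such a function $F$. So there is a non-negative measure $\omega$, carried by the spheres $|y|=2q_m/\tau$, for which
$$\int f\,d\omega=\int f\,dy\tag{13}$$
for every such $f$ that is non-negative or $\omega$-integrable. The measure $\omega$ vanishes on $(0)_r$, since $2j_d/\tau=r^*/(1+\eta)\ge r$.

Apply (13) to the translates of a fixed integrable $f\ge\mathbf 1_{B_1}$ whose Fourier transform is supported in $B_1$. This shows that the $\omega$-measure of every unit ball is at most $C$. In particular,
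$$\omega(B_w)\le Cw^d,\qquad\int(1+|y|)^{-d-1}\omega(dy)\le C.\tag{14}$$

*Step 2: a cut-off function.* Let $n:=\lceil L\rceil$ and $\beta:=1/(W\sqrt L)$. Consider the probability density
$$k(y):=N\prod_{i=1}^d\Big(\frac{\sin\beta y_i}{\beta y_i}\Big)^{2n}.$$
Since $n\beta^2\to0$, the product tends to $1$ uniformly on the unit cube. So $N\le2$ and $k(y)\le2(\beta|y|/\sqrt d)^{-2n}$ for large $T$. As $\beta w=W\to\infty$, for $v\ge w/3$ we have
$$\int_{|y|\ge v}k\,dy\le Cv^d\Big(\frac{\beta v}{\sqrt d}\Big)^{-2n}\le Cv^{-d-1}w^{2d+1}\Big(\frac W{3\sqrt d}\Big)^{-2n}\le e^{-3L}v^{-d-1}.$$

Put $\chi:=\mathbf 1_{B_{w/2}}*k$. Then $0\le\chi\le1$ and $|\widehat\chi|\le Cw^d$. Also, $\widehat\chi$ is supported in $B_\delta$, where $\delta:=2n\beta\sqrt d=o(\sqrt L)$. Let $\chi_0$ equal $1$ on $B_1$, $\chi$ on $B_w\setminus B_1$, and $0$ elsewhere. The tail bound for $k$ gives
$$|\chi(y)-\chi_0(y)|\le e^{-2L}(1+|y|)^{-d-1},\qquad y\in\mathbb R^d.\tag{15}$$

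*Step 3: a positive density.* With $\Pi:=[-H,H]^d$, define
$$p(y):=(2\pi)^{-d}\int_\Pi e^{K(it)-i\langle t,y\rangle}dt.$$
This function is real, because $K(-it)=\overline{K(it)}$.

Let $|y|\le w$ and $|s|\le4w$. By Cauchy's theorem, we can move the domain of integration of $e^{K(z)-\langle z,y\rangle}$ from $i\Pi$ to $s+i\Pi$, one coordinate at a time. On the connecting pieces, $|\operatorname{Re}z|\le4w=o(H)$ and $H\le|\operatorname{Im}z|\le H\sqrt d$. By (8), the integrand there has modulus at most $e^{-(1/2+o(1))H^2}$. Since $\langle s,y\rangle-K(s)=O(w^2)$, we obtain
$$e^{\langle s,y\rangle-K(s)}p(y)=(2\pi)^{-d}\int_\Pi g_s(t)e^{-i\langle t,y\rangle}dt+O(e^{-H^2/3}).\tag{16}$$

Take $s=s(y)$ in (16). By (9), the right-hand side tends to $(2\pi)^{-d/2}$ uniformly in $y\in B_w$. Thus $p>0$ on $B_w$ for large $T$.

Further, $R^2/2\ge(1+\eta)L$. So (9) and (16) yield
$$e^{\langle s,y\rangle-K(s)}p(y)\approx(2\pi)^{-d}\int_{B_R}g_s(t)e^{-i\langle t,y\rangle}dt,\qquad|y|\le w,\ |s|\le4w.\tag{17}$$

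*Step 4: the modified measure.* Set
$$\widetilde Q:=(1-\chi_0)Q+\chi_0\,p\,\omega.$$
This measure is non-negative and equals $Q$ outside $B_w$. It vanishes on $(0)_r$, since $r<1$ for large $T$. For $|s|\le4w$,
$$\begin{aligned}\int\chi_0(y)e^{\langle s,y\rangle-K(s)}p(y)\,\omega(dy)&\approx(2\pi)^{-d}\int_{B_R}g_s(t)\int e^{-i\langle t,y\rangle}\chi(y)\,\omega(dy)\,dt\\&=(2\pi)^{-d}\int_{B_\delta}g_s(t)\widehat\chi(t)\,dt\\&\approx(2\pi)^{-d}\int_{B_\delta}\widehat\chi(t)\int e^{i\langle t,y\rangle}Q^s(dy)\,dt\\&=\int\chi\,dQ^s\approx\int\chi_0\,dQ^s.\end{aligned}$$
The first line uses (14), (15) and (17). The second is (13), which applies because $R+\delta\le\tau$. The third is Lemma 2 with $2L$ in place of $L$, since $\Delta(Q)\le e^{-2L}$ and $\delta=o(\sqrt L)$. The last uses Fourier inversion and (15).

Thus $\|\widetilde Q^s\|\approx\|Q^s\|$. Hence $\ln\|\widetilde Q^s\|=o(c)$ uniformly for $|s|\le4w$, which proves (11). $\square$

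### Proof of Theorem 3

(i) By Lemma 1(iii), only (6) remains to be proved. Given a sequence of values of $c$ tending to $0$ or to $\infty$, choose $T\to\infty$ with $c+|\ln c|=o(T)$. Take $A_*(\lambda)=|\lambda|^2/2$ and $V=\mathbb R^d$. By (7), $\nu\in\mathcal M_c$ if and only if $\Delta(\varphi\nu)\le c$. Proposition 1 gives $\limsup\rho_d(c)/r^*\le1$. Proposition 2, applied to $Q=\varphi\ell$, gives $\liminf\rho_d(c)/r^*\ge1$.

(ii) The function $h$ is a continuous increasing bijection of $(0,\infty)$ onto itself. For $0<q<1$, Jacobi's triple product identity states that
$$\Theta_q(z):=\prod_{n\ge1}(1-q^{2n-1}z)(1-q^{2n-1}/z)=C_q\sum_{m\in\mathbb Z}(-1)^mq^{m^2}z^m,\qquad C_q>0.\tag{18}$$

*Lower bound.* Let $\nu_r$ have equal atoms at the odd multiples of $r$. By Poisson summation and (18), $\nu_r*\varphi(s)$ is proportional to
$$\Theta_q(e^{i\pi s/r})=\prod_{n\ge1}\big|1-q^{2n-1}e^{i\pi s/r}\big|^2,\qquad q:=e^{-\pi^2/(2r^2)}.$$
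This product is smallest at the even multiples of $r$ and largest at the odd ones. The ratio of the two values is $e^{2h(r)}$. So we can choose the mass of the atoms in such a way that $\nu_r\in\mathcal M_{h(r)}$ and
$$\nu_r*\varphi(kr)=\begin{cases}e^{-h(r)},&k\text{ even},\\e^{h(r)},&k\text{ odd}.\end{cases}\tag{19}$$
Hence $\rho_1(h(r))\ge r$.

*Upper bound.* Put $\kappa:=e^{-r^2}$ and
$$\Phi(z):=\frac{\Theta_\kappa(z)^2}{(1-\kappa z)(1-\kappa/z)},\qquad f(y):=\varphi(y)\,\Phi(e^{ry}).$$
The function $\Phi$ is holomorphic for $z\ne0$. The function $f$ vanishes at all odd multiples of $r$, and $f(y)\le0$ for $|y|\ge r$.

Since $\Phi(-z)$ is an infinite product of factors $(1+\kappa^mz)(1+\kappa^m/z)$, we have
$$\Phi(z)=\sum_{k\in\mathbb Z}(-1)^kb_kz^k,\qquad b_k=b_{-k}>0.$$
For $k\ge0$, identity (18) gives $\Theta_\kappa(-\kappa^{-k})=C_\kappa\sum_m\kappa^{m^2-mk}=O(\kappa^{-k^2/4})$. Therefore
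$$b_k\le\kappa^{k^2}\Phi(-\kappa^{-k})=O(\kappa^{k^2/2+k}).$$
As $\varphi(y)e^{kry}=\kappa^{-k^2/2}\varphi(y-kr)$, it follows that
$$f(y)=\sum_{k\in\mathbb Z}(-1)^ka_k\,\varphi(y-kr),\qquad0<a_k=O(\kappa^{|k|}).$$

Now let $c<h(r)$ and $\nu\in\mathcal M_c$. The series can be integrated term by term against both $\nu$ and $\nu_r$. Since $\int f\,d\nu_r=0$,
$$\int f\,d\nu=\sum_{k\in\mathbb Z}(-1)^ka_k\big[\nu*\varphi(kr)-\nu_r*\varphi(kr)\big].$$
By (19), every term on the right is positive. As $f\le0$ outside $(-r,r)$, this forces $\nu((-r,r))>0$. Thus $\rho_1(c)\le r$ for all $c<h(r)$, and by continuity $\rho_1(h(r))=r$. $\square$

### Proof of Theorem 2

Let $P_T$ be the law of $\zeta_T$. Put
$$A_*(\lambda):=A(\mu_0+\Sigma^{-1/2}\lambda)-A(\mu_0)-\langle\Sigma^{-1/2}\lambda,\alpha\rangle,\qquad V:=\Sigma^{1/2}(U-\mu_0),\qquad c:=T\theta_T.$$
By (4), $c+|\ln c|=o(T)$. Let $Q$ be the image of the measure
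$$e^{T(\langle\mu_0,x\rangle-A(\mu_0))}\,\mathbf 1(x\in B_{M_T})\,P_T(dx)$$
under the map $Y(x):=\sqrt T\,\Sigma^{-1/2}(x-\alpha)$. For $\mu=\mu_0+T^{-1/2}\Sigma^{-1/2}s$, direct substitution gives
$$\|Q^s\|=E_{T,M_T}(\mu)\,e^{-TA(\mu)}.$$
So accuracy $\theta_T$ means $\Delta(Q)\le c$, and accuracy $\theta_T^2$ means $\Delta(Q)\le c^2/T$. Also, for Borel sets $G$ lying within distance $o(1)$ of $\alpha$,
$$P_T(G)=e^{-TD(\alpha)+o(T)}\,Q(Y(G)).\tag{20}$$

Every sequence $T\to\infty$ has a subsequence along which one of the cases (a)–(c) occurs. By Theorem 3(i), $\sqrt T\varepsilon_T^*=\rho_d(c)\sim r^*$ along that subsequence.

(i) The upper bound in (5) follows from (20) and $\|Q\|\le e^c=e^{o(T)}$. Along each subsequence as above, the lower bound follows from (20) and Proposition 1. This proves (5).

(ii) Fix $\eta\in(0,1/2)$. We claim that for all large $T$ there is a probability law with the following three properties:

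- it satisfies (3);
- it vanishes on $(\alpha)^\Sigma_{(1-2\eta)\varepsilon_T^*}$;
- outside $(\alpha)_\eta$, it equals $P_T$ times a constant from $[1-\eta,1+\eta]$.

If not, the claim fails along a sequence for which one of the cases (a)–(c) occurs. Take $\widetilde Q$ and $w$ from Proposition 2. The set $Y^{-1}(B_w)$ shrinks to $\alpha$, and so it lies in $B_{M_T}\cap(\alpha)_\eta$ for large $T$. Change $P_T$ on this set only, so that the resulting measure $P_T'$ corresponds to $\widetilde Q$ in the way $P_T$ corresponds to $Q$.

By (20), its analogue for $P_T'$, and the assumption $D(\alpha)>0$,
$$\big|\,\|P_T'\|-1\big|\le e^{-TD(\alpha)+o(T)}=o(\min\{1,c\}).$$
Dividing $P_T'$ by its total mass therefore changes $\Delta(\widetilde Q)$ by $o(c)$. Since $\limsup\Delta(\widetilde Q)/c<1$, the normalised law has all three properties for large $T$ in the sequence. This contradiction proves the claim.

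Letting $\eta=\eta_T\to0$ slowly enough gives the required family $\{\widetilde\zeta_T\}$. $\square$

## References

[1] Borovkov, A. A., Borovkov, K. A. On large deviation principles for general random processes. arXiv:2604.27485, 2026.

[2] Borovkov, A. A., Mogulskii, A. A. On large deviation principles in metric spaces. *Siberian Math. J.* 2010, **51**, 989–1003.

[3] Borovkov, K. On necessary and sufficient conditions for the local large deviation principle. arXiv:2604.22257, 2026.

[4] Chaganty, N. R., Sethuraman, J. Strong large deviation and local limit theorems. *Ann. Probab.* 1993, **21**, 1671–1690.

[5] Ellis, R. S. Large deviations for a general class of random vectors. *Ann. Probab.* 1984, **12**, 1–12.

[6] Faulhuber, M., Steinerberger, S. Maximal polarization for periodic configurations on the real line. arXiv:2305.01532, 2023.

[7] Féray, V., Méliot, P.-L., Nikeghbali, A. Mod-φ convergence I: Normality zones and precise deviations. arXiv:1304.2934, 2013.

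[8] Firdaus, I M. T. H., Barletta, L., Dytso, A. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667, 2026.

[9] Gärtner, J. On large deviations from the invariant measure. *Theor. Probab. Appl.* 1977, **22**, 24–39.

[10] Gorbachev, D. V., Ivanov, V. I., Tikhonov, S. Yu. Uncertainty principles for eventually constant sign bandlimited functions. arXiv:1904.11328, 2019.

[11] Korevaar, J. *Tauberian Theory: A Century of Developments.* Berlin: Springer, 2004.

[12] Odlyzko, A. M. Explicit Tauberian estimates for functions with positive coefficients. *J. Comput. Appl. Math.* 1992, **41**, 187–197.

[13] Petkov, V., Stoyanov, L. Sharp large deviations for hyperbolic flows. *Ann. Henri Poincaré* 2020, **21**.

[14] Polyanskiy, Y., Wu, Y. Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372, 2020.
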